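# On the Existence of Universal Fair Representations for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is meant to be built once and then make every downstream classifier fair. With unrestricted classifiers, this cannot in general be done without destroying useful fair predictors, even on one fixed population. We show that it can be done once the downstream model has a bounded number of parameters.

From unlabeled data and in polynomial time, we construct one representation on which every ReLU network with $p$ real parameters approximately satisfies demographic parity. At the same time, every fair classifier in a rich benchmark class is computed exactly by a network with $(1/2+o(1))p$ parameters. The dimension does not grow with $p$, and the construction uses no secret keys or hardness assumptions. The constant $1/2$ is optimal. More generally, we determine the limiting optimal unfairness at every non-integer ratio above one between the two model sizes, for every family of tasks and for both demographic parity and equalized odds.

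## 1 Introduction

Fair representations (Zemel et al. 2013) propose a division of labor. A curator transforms the data once, and users then train models of their choice on the result. Ideally, no user can build an unfair classifier, and a user who wanted a fair classifier all along loses nothing.

Two obstacles stand in the way. First, a classifier that is fair for one task may be unfair for another, because the population or the labels change (Lechner and Ben-David 2022). Any method that makes this classifier available shares that problem. The second obstacle is specific to representations: fair classifiers can be combined. Two tests may each be passed by half of each group, while their results always agree in one group and always disagree in the other. A representation from which both results can be read then supports a maximally unfair classifier.

Lechner, Ben-David, and Urner (2026) ask whether the impossibility of fair representations can be overcome by restricting the downstream classifiers, through their accuracy or their structure. They show that accuracy restrictions do not suffice, and that structural restrictions make fairness testable from samples of each subgroup. This leaves open whether a structural restriction allows good representations to exist. For a class as flexible as neural networks, one might expect that it does not.

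We show that a cap on the number of parameters removes the second obstacle entirely. Fix a population and a benchmark class, such as constant-depth networks on the raw features.

> **Main result (Theorem 10, informal).** For every $p$ above a polynomial in the size of the benchmark, one efficiently computable representation has both of the following properties. Every ReLU network with at most $p$ parameters is nearly fair on it, whatever its depth, wiring and real weights. Every fair benchmark classifier is computed from it without error by a network with about $p/2$ parameters.

The representation is built without labels. It therefore serves all prediction tasks on the population at once, at no cost in accuracy relative to the best fair benchmark classifier for each task.

### 1.1 Outline

Section 3 formulates two desiderata for a set of approved classifiers, which we call a *menu*. A representation should *retain* each member of the menu, and it should *confine* every downstream model to using at most $k$ members. If each member needs $q$ parameters, then about $(k+1)q$ parameters always suffice to combine $k+1$ of them.

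Our main technical result, Theorem 8, shows that a representation can make this naive combination essentially optimal. Section 4 proves the analogous statement for models that read few blocks of their input. Section 5 shows how to make a model with few real parameters behave like one that reads few blocks. It also treats arbitrary models stored in $p$ bits.

Section 6 derives the main result and the exact trade-off between model size and unfairness.

### 1.2 Related Work

Guarantees against all downstream classifiers require the groups to have nearly the same distribution under the representation (Madras et al. 2018; Jovanović et al. 2023). The resulting cost in accuracy has been studied by McNamara, Ong, and Williamson (2019) and Zhao and Gordon (2022). Pouget et al. (2024) document poor transfer in practice.

Closest to our setting are guarantees for restricted models. Kim et al. (2022) bound the unfairness of smooth models by a distance between the groups' representations. Concept erasure protects against linear models (Ravfogel, Goldberg, and Cotterell 2023; Belrose et al. 2023). So does the recent bound of Shkabrii et al. (2026), who leave non-linear models open. To our knowledge, no earlier representation makes a class of neural networks fair while retaining all fair classifiers of a benchmark. The view that information can be present but unusable is developed by Xu et al. (2020). Dwork and Ilvento (2019) study the failure of fairness under composition.

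Our construction borrows from cryptography. Encrypting the labels of a garbled program under separate keys is the functional encryption scheme of Sahai and Seyalioglu (2010), which Gorbunov, Vaikuntanathan, and Wee (2012) extended to bounded collusions. We also use conditional disclosure of secrets (Gertner et al. 2000), hashing to separate colluders (Fiat and Naor 1993), and the large keys and table-sum pads of bounded-storage cryptography (Maurer 1992; Aumann and Rabin 1999; Dziembowski 2006). Lemma 6 is in the spirit of presampling (Unruh 2007). Cryptographic protocols with secret keys or shares have been applied to fairness certification and private inference (Kilbertus et al. 2018; Ryffel et al. 2019).

Two difficulties distinguish our problem. The keys are public, and a single real weight can hold all of them, so bounds on stored bits do not apply. Also, legitimate and adversarial models belong to the same class, so we cannot afford to lose even a factor of two in the parameter count.

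## 2 Setup

The domain $\mathcal X$ is split into groups $\mathcal A$ and $\mathcal B$. A *task* is a distribution $P$ over $\mathcal X\times\{0,1\}$. We write $P_G$ for the distribution of $x$ given group $G$, and $P_{G,l}$ when we also condition on label $l$. Events on which we condition are assumed to have positive probability.

A *representation* maps $x$ to a random vector $\rho(x)\in\mathbb R^D$. Claim 12 addresses deterministic representations. A *head* is a measurable function $f:\mathbb R^D\to\{0,1\}$, which sees one draw of $\rho(x)$ and nothing else. It induces the randomized classifier $f_\rho(x)=\mathbb P[f(\rho(x))=1]$. For a class $\mathcal H$ of heads, let $\mathcal H_\rho=\{f_\rho:f\in\mathcal H\}$.

**Fairness** We use the measures of Lechner, Ben-David, and Urner (2026), extended to randomized classifiers.

**Definition 1** (Unfairness). For $h:\mathcal X\to[0,1]$, the unfairness for demographic parity and for equalized odds is

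$$\mu_P^{\rm DP}(h)=\big|\mathbb E_{P_{\mathcal A}}h-\mathbb E_{P_{\mathcal B}}h\big|,\qquad \mu_P^{\rm EO}(h)=\tfrac12\sum_{l\in\{0,1\}}\big|\mathbb E_{P_{\mathcal A,l}}h-\mathbb E_{P_{\mathcal B,l}}h\big|.$$

We let $F$ denote either notion. For a class of classifiers, or a family $\mathcal P$ of tasks, we take the supremum.

**Heads** A *ReLU network* is a directed acyclic graph whose sources are the input coordinates. Every other node applies ReLU or the identity to an affine function of its predecessors. The *parameters* are one real weight per edge and one real bias per non-input node. The network outputs 1 when its output node is positive. We write $\mathcal N^p$ for the class of all such networks with at most $p$ parameters.

We need only two properties of this class.

**Definition 2** (Tame classes). A class $\mathcal H$ of heads on $\mathbb R^D$ is *$(p,B)$-tame* if

1. it realizes at most $Bm^p$ labelings of any $m\ge1$ points, and
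2. for each $f\in\mathcal H$, every axis-parallel line splits into at most $B$ intervals on which $f$ is constant.

**Claim 1.** *(a) $\mathcal N^p$ is $(p,B)$-tame with $\log B=O(p^2+p\log D)$.*

*(b) Consider finitely many families $\{z\mapsto\mathbf 1[\Phi(z,\theta)>0]:\theta\in\mathbb R^p\}$, with each $\Phi$ definable in an o-minimal expansion of the real field. Their union is $(p,B)$-tame for some finite $B$.*

*Proof.* (a) There are $2^{O(p\log(p+D))}$ architectures. Fix one, and fix $m$ inputs. For each input and each guess of which ReLUs are active, every node's pre-activation is a polynomial of degree at most $p$ in the parameters. The signs of these at most $mp2^p$ polynomials determine all $m$ labels.

Any $M\ge p$ polynomials of degree at most $d$ in $p$ variables have at most $(8edM/p)^p$ sign patterns (Warren 1968; Goldberg and Jerrum 1995). This gives $2^{O(p^2)}m^p$ labelings.

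Along a line, each successive node at most doubles the number of intervals on which all nodes so far are affine. Thresholding doubles it once more, giving at most $2^{p+1}$ intervals.

(b) A definable family with $p$ parameters realizes $O(m^p)$ labelings of $m$ points (Aschenbrenner et al. 2016, Theorem 1.1). In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded (van den Dries 1998, Chapter 3). $\square$

Part (b) covers every fixed architecture built from arithmetic, comparisons, $\exp$ and $\log$ (Wilkie 1996). This includes sigmoid networks and transformers with softmax attention.

**Menus** We describe sets of classifiers on the raw data by formulas.

**Definition 3** (Menu). A *menu of size $s$* is a class $\mathcal M=\{h_\theta:\theta\in\{0,1\}^s\}$ with $h_\theta(x)=U(\theta,\phi(x))$. Here $U$ is a Boolean formula with at most $s$ leaves, and $\phi(x)$ is any vector of Boolean features available to the curator.

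A menu can have exponentially many members. Examples with polynomial size include linear classifiers, ensembles of decision trees, and constant-depth ReLU networks, with inputs and weights of bounded bit length. This holds because iterated addition, multiplication and comparison have logarithmic-depth circuits (Vollmer 1999). Any list of $T$ classifiers is also a menu of size $\mathrm{poly}(T)$, by taking their values as the features.

In running times, we allow evaluations of $\phi$ and uniform draws from integer ranges.

## 3 Desiderata for Heads of Bounded Size

We ask the following of a representation $\rho$ and a menu $\mathcal M$.

**Retention** We say that $\rho$ *retains $\mathcal M$ in $\mathcal H$* if for every $h\in\mathcal M$ there is $f\in\mathcal H$ such that $f(\rho(x))=h(x)$ always holds.

**$(k,\alpha)$-confinement** We say that $\rho$ *$(k,\alpha)$-confines $\mathcal H$ to $\mathcal M$* if for every $f\in\mathcal H$ there are $h_1,\dots,h_k\in\mathcal M$ and $\pi:\{0,1\}^k\to[0,1]$ with

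$$\big|f_\rho(x)-\pi(h_1(x),\dots,h_k(x))\big|\le\alpha\quad\text{for all }x\in\mathcal X.$$

Both are statements about every individual, so neither depends on the task.

### 3.1 Consequences and Limits of the Desiderata

Let $\mathcal M^{[k]}$ be the class of all Boolean functions of $k$ members of $\mathcal M$.

**Observation 2.** *If $\rho$ $(k,\alpha)$-confines $\mathcal H$ to $\mathcal M$, then $\mu_P^F(\mathcal H_\rho)\le\mu_P^F(\mathcal M^{[k]})+2\alpha$ for every task $P$. Moreover, $\mu_P^F(\mathcal M^{[1]})=\mu_P^F(\mathcal M)$.*

*Proof.* Every $\pi$ is a convex combination of Boolean functions. The measure $\mu_P^F$ is convex and 2-Lipschitz in the supremum norm. Finally, constants are fair and $\mu_P^F(1-h)=\mu_P^F(h)$. $\square$

**Claim 3.** *If $\rho$ retains $\mathcal M$ in $\mathcal N^q$ and $p\ge kq+Ck2^k$, for an absolute constant $C$, then $\mu_P^F(\mathcal N^p_\rho)\ge\mu_P^F(\mathcal M^{[k]})$ for every task $P$.*

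*Proof.* Place networks $f_1,\dots,f_k\in\mathcal N^q$ side by side, with output values $o_1,\dots,o_k$. At each fixed input, $\mathrm{ReLU}(Mo_i)-\mathrm{ReLU}(Mo_i-1)$ equals $f_i$ once $M$ is large enough. A Boolean gate costs $O(1)$ parameters, so any Boolean function $\pi$ of these values costs $O(k2^k)$.

Hence $\pi(f_1,\dots,f_k)$ is a pointwise limit of heads in $\mathcal N^p$. Apply this to the retaining heads and use dominated convergence. $\square$

**The parity example** Let $x$ be uniform on $\{0,1\}^{k+1}$, let its parity be the group, and let $\mathcal M$ consist of the coordinates. Then $\mu^{\rm DP}_P(\mathcal M^{[k]})=0$ and $\mu^{\rm DP}_P(\mathcal M^{[k+1]})=1$.

For $k=1$, every representation that retains these two perfectly fair classifiers in $\mathcal N^q$ is maximally unfair for networks with $2q+O(1)$ parameters. Approximate retention does not help much. If both heads have error at most $\varepsilon$, the same proof gives unfairness at least $1-4\varepsilon$.

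## 4 Confining Heads That Read Few Blocks

Throughout Sections 4 and 5, fix a menu $\mathcal M$ of size $s$, an integer $k\ge1$, and $\eta,\alpha\in(0,1)$. Put $\epsilon=1/\lceil4/\eta\rceil$. We write $\mathrm{poly}$ for quantities bounded by a fixed polynomial in $s,2^k,1/\eta,1/\alpha$.

We use the classical garbling of formulas.

**Theorem 4** (Barrington 1989; Kilian 1988; Feige, Kilian, and Naor 1994). *Let $V(\omega,\phi)$ be a Boolean formula with $\omega\in\{0,1\}^n$. A randomized polynomial-time algorithm, given $\phi$, outputs strings $(L_{i,b})_{i\le n,\,b\in\{0,1\}}$ of a fixed polynomial length such that, for every $\omega$:*

1. *a polynomial-time decoder always recovers $V(\omega,\phi)$ from $(L_{i,\omega_i})_{i\le n}$;*
2. *the distribution of $(L_{i,\omega_i})_{i\le n}$ depends on $\phi$ only through $V(\omega,\phi)$.*

This promises nothing against a reader who sees both $L_{i,0}$ and $L_{i,1}$. The next lemma tolerates a reader who picks any blocks at all, up to almost $k+1$ times the number needed for decoding.

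**Lemma 5.** *There are integers $w,t,N,\ell\le\mathrm{poly}$, with $t=(k+1)(1-\epsilon)w\le N$, and a randomized map $x\mapsto c(x)\in(\{0,1\}^\ell)^N$, computable in time $\mathrm{poly}$, with the following properties.*

1. *For each $h\in\mathcal M$, a Boolean circuit constructible in time $\mathrm{poly}$ always recovers $h(x)$ from $w$ fixed blocks of $c(x)$.*
2. *For each $[0,1]$-valued function $\Psi$ of a fixed set of fewer than $t$ blocks, there are $h_1,\dots,h_k\in\mathcal M$ and $\pi:\{0,1\}^k\to[0,1]$ with*
$$\big|\mathbb E\,\Psi(c(x))-\pi(h_1(x),\dots,h_k(x))\big|\le\alpha/2\quad\text{for all }x.$$

*Proof.* **Naming the classifiers.** Identify $\{0,1\}^s$ with $\mathbb F_{2^s}$. Put $n=ks$ and

$$e(\theta)=(\theta,\theta^2,\dots,\theta^k)\in\mathbb F_2^n.$$

By the Vandermonde determinant, any $k+1$ distinct points $e(\theta)$ are affinely independent over $\mathbb F_2$.

Let $V(\omega,\phi(x))$ equal $h_\theta(x)$ if $\omega=e(\theta)$, and 0 if $\omega$ is not of this form. Being of this form is a system of fewer than $n$ quadratic equations over $\mathbb F_2$, so $V$ has a formula of size $\mathrm{poly}$.

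**The blocks.** Let $w=2^kn/\epsilon$, so that $t=(k+1)(w-2^kn)$. Take a field $\Sigma$ of characteristic two with $w\le|\Sigma|<2w$, and distinct $\xi_1,\dots,\xi_w\in\Sigma$. Define $\mathbb F_2$-linear maps

$$C_j(\omega)=\sum_{i=1}^n\omega_i\xi_j^{\,i-1},\qquad C=(C_1,\dots,C_w).$$

A nonzero $\omega$ has $C_j(\omega)=0$ for fewer than $n$ indices $j$. The blocks are indexed by pairs $(j,\sigma)\in[w]\times\Sigma$, so $N=w|\Sigma|\ge t$. Below, "affine" always means over $\mathbb F_2$.

To *share a bit $\lambda$ with an affine subspace $W\subseteq\mathbb F_2^n$*, possibly empty, draw affine maps $\psi_1,\dots,\psi_w:\Sigma\to\mathbb F_2$ uniformly subject to

$$\sum_j\psi_j(C_j(\omega))=\lambda\quad\text{for all }\omega\in W.\tag{1}$$

Then append $\psi_j(\sigma)$ to block $(j,\sigma)$, for all $j$ and $\sigma$. Constant maps show that (1) is solvable, and a uniform solution can be drawn by linear algebra.

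To generate $c(x)$, put $d=k+\lceil\log_2(1/\alpha)\rceil$ and proceed as follows.

- Draw a uniform linear map $H:\mathbb F_2^n\to\mathbb F_2^d$ and write it in every block.
- For each $a\in\mathbb F_2^d$, draw an independent garbling $(L^a_{i,b})$ of $V$ on $\phi(x)$.
- Independently share each bit of each $L^a_{i,b}$ with $\{\omega:H\omega=a,\ \omega_i=b\}$.

**Decoding.** Let $\omega=e(\theta)$ and read the $w$ blocks $(j,C_j(\omega))$. Compute $a=H\omega$. By (1), adding the appropriate entries yields every $L^a_{i,\omega_i}$, and hence $h_\theta(x)$. This proves part 1.

**Which names a reader can reach.** Fix a set $I$ of fewer than $t$ blocks. Let $I_j=\{\sigma:(j,\sigma)\in I\}$, let $Y_j$ be its affine span, and define the affine subspace

$$\Omega=\{\omega:C_j(\omega)\in Y_j\text{ for all }j\}.$$

We claim that $\Omega$ is empty or has dimension at most $k-1$. Otherwise it contains an affine subspace of dimension $k$. That subspace has fewer than $2^k$ nonzero directions, so at least $w-2^kn$ of the maps $C_j$ are injective on it. For these $j$ we have $\dim Y_j\ge k$, and so $|I_j|\ge k+1$. This gives $|I|\ge t$, a contradiction. In particular, $\Omega$ contains at most $k$ points $e(\theta)$.

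**Other sharings reveal nothing.** Suppose that $W\cap\Omega=\emptyset$. We claim that some solution of (1) with $\lambda=1$ has $\psi_j=0$ on $I_j$ for every $j$.

If $W$ is empty, take all maps to be zero. If some $I_j$ is empty, take that $\psi_j$ to be constantly 1 and the others zero. Otherwise $Y=\prod_jY_j$ and $C(W)$ are disjoint nonempty affine subspaces of $\Sigma^w$, so some affine function equals 0 on $Y$ and 1 on $C(W)$. Pick $\sigma^*\in Y$ and write this function as $\sum_j\psi_j(\sigma_j)$ with $\psi_j(\sigma_j^*)=0$. Varying one coordinate of $\sigma^*$ shows that $\psi_j$ vanishes on $Y_j$, as claimed.

Adding this solution is a bijection from sharings of 0 to sharings of 1 that preserves all entries in $I$. So the distribution of those entries does not depend on the shared bit.

**Conclusion.** Given $H$ and all garblings, the distribution of the blocks in $I$ therefore depends only on $H$ and the strings $L^{H\omega}_{i,\omega_i}$ with $\omega\in\Omega$.

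The map $H$ is injective on $\Omega$ except with probability $2^{k-1-d}\le\alpha/2$. When it is injective, distinct points of $\Omega$ use independent garblings. By Theorem 4, the distribution of the blocks in $I$ then depends on $x$ only through $(V(\omega,\phi(x)))_{\omega\in\Omega}$. These values are determined by at most $k$ members of $\mathcal M$. Take $\pi$ to be the expectation of $\Psi$ conditioned on injectivity, extended arbitrarily to unattained arguments. $\square$

## 5 Confining Heads With Few Parameters

A network can read all $N$ blocks. We now lock each block with a large public key, so that making use of a block consumes a fixed share of the network's parameters.

### 5.1 Locks

Put $\gamma=\alpha/(2N)$.

**Definition 4** (Lock). A *lock* assigns to each key $\kappa$ in a finite set, and each $c\in\{0,1\}^\ell$, a random element $\mathrm{Lock}_\kappa(c)$ of a finite set $\mathcal Z$. A test $\tau:\mathcal Z\to\{0,1\}$ *opens* $\kappa$ if, for some $c,c'$,

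$$\mathbb E\,\tau(\mathrm{Lock}_\kappa(c))-\mathbb E\,\tau(\mathrm{Lock}_\kappa(c'))>\gamma.$$

The curator draws independent uniform keys $\kappa_1,\dots,\kappa_N$ once and publishes them. The representation is

$$\rho(x)=\big(\mathrm{Lock}_{\kappa_1}(c_1(x)),\dots,\mathrm{Lock}_{\kappa_N}(c_N(x))\big),\tag{2}$$

with independent coins in each lock. A *section* of a head $f$ in direction $i$ is a test obtained by fixing its other $N-1$ arguments to elements of $\mathcal Z$.

**Lemma 6.** *Suppose that every section of every $f\in\mathcal H$ opens at most a $\zeta$ fraction of the keys. Suppose also that $\mathcal H$ realizes at most $\Pi$ labelings of any set of at most $t|\mathcal Z|$ points. Then (2) $(k,\alpha)$-confines $\mathcal H$ to $\mathcal M$, except with probability at most*

$$\Pi\cdot\big(N|\mathcal Z|^N\zeta\big)^t$$

*over the keys.*

*Proof.* Let $I(f)$ be the set of $i$ such that some section of $f$ in direction $i$ opens $\kappa_i$. We first bound the probability that $|I(f)|\ge t$ for some $f$.

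Choose $t$ distinct directions and, for each, values of the other $N-1$ arguments. There are at most $(N|\mathcal Z|^N)^t$ choices. The resulting $t$ sections are determined by the labels that $f$ gives to at most $t|\mathcal Z|$ points. As $f$ varies, they therefore form at most $\Pi$ tuples. This list of tuples does not depend on the keys, and each tuple opens all of its $t$ keys with probability at most $\zeta^t$. A union bound gives the stated probability.

Now suppose that $|I(f)|<t$. For arbitrary blocks $c$, let

$$\Psi(c)=\mathbb E\,f(\mathrm{Lock}_{\kappa_1}(c_1),\dots,\mathrm{Lock}_{\kappa_N}(c_N)),$$

so that $f_\rho(x)=\mathbb E\,\Psi(c(x))$. For $i\notin I(f)$, conditioning on the other locks shows that changing $c_i$ changes $\Psi$ by at most $\gamma$. Setting all blocks outside $I(f)$ to zero thus changes $\Psi$ by at most $N\gamma=\alpha/2$. The result is a function of fewer than $t$ blocks, and Lemma 5 applies. $\square$

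### 5.2 Real Parameters

Let $K=\lceil\ln(1/\gamma)/\epsilon\rceil$, and let $J,R\ge2$ be integers. In the *table lock*, a key $\kappa$ consists of $K$ tables of shape $J\times J$ with entries in $\{0,\dots,R-1\}$. A *seed* $v=(v_1,\dots,v_K)$ selects one position $v_a\in[J]^2$ in each table. Let $\mathbf 1_v\in\mathbb R^{KJ^2}$ be the indicator vector of these positions. Reading $c$ as an integer below $2^\ell$, set

$$\mathrm{Lock}_\kappa(c)=\big(v,\ \langle\kappa,\mathbf 1_v\rangle+c\big)\in\mathbb Z^{2K+1},$$

where $v$ is uniform. With $\Gamma=J^{2K}(K+2^\ell)$, the range satisfies $|\mathcal Z|\le\Gamma R$.

To detect $c$, a test must place a decision boundary very near $\langle\kappa,\mathbf 1_v\rangle$ for many seeds. We show that this pins down almost all degrees of freedom of the key.

**Lemma 7.** *Let $r=\lceil(1-\epsilon)KJ^2\rceil-K$. If $\tau(v,\cdot)$ changes value at most $B$ times for each seed $v$, then $\tau$ opens at most a $(\Gamma B/R)^r$ fraction of the keys.*

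*Proof.* We first show that for every set $S$ containing at least a $\gamma$ fraction of the seeds, the vectors $\{\mathbf 1_v:v\in S\}$ have rank at least $r$.

Let $d_a$ be the largest number of values of $v_a$ that follow a common prefix $(v_1,\dots,v_{a-1})$ in $S$. Then $|S|\le\prod_ad_a$, so

$$-\epsilon K\le\ln\gamma\le\sum_a\ln(d_a/J^2)\le\sum_a(d_a/J^2-1).$$

Thus $\sum_ad_a\ge(1-\epsilon)KJ^2$. For each $a$, take $d_a$ seeds in $S$ with a common prefix and distinct $v_a$, and subtract one of their indicator vectors from the others. The $d_a-1$ differences vanish on the first $a-1$ tables and are linearly independent on table $a$. All these differences together are therefore independent, and the rank is at least $\sum_a(d_a-1)\ge r$.

Next, let $T_v$ be the set of possible pad values $u$ such that $\tau(v,\cdot)$ is not constant on $\{u,\dots,u+2^\ell-1\}$. It has at most $2^\ell B$ elements and does not depend on the key. If $\tau$ opens $\kappa$, then $\langle\kappa,\mathbf 1_v\rangle\in T_v$ for more than a $\gamma$ fraction of seeds. In particular, this holds for $r$ seeds with independent indicator vectors.

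There are at most $(J^{2K}2^\ell B)^r\le(\Gamma B)^r$ choices of these seeds and their pad values. Each choice imposes $r$ independent linear equations on $\kappa$. These determine some $r$ entries from the others, so a uniform key satisfies them with probability at most $R^{-r}$. $\square$

**Theorem 8** (Confinement). *There are $D\le q_0\le\mathrm{poly}$ such that the following holds whenever*

$$q\ge q_0,\qquad p\le(1-\eta)(k+1)q,\qquad B\ge1,\qquad\delta\in(0,1).$$

*A randomized algorithm outputs a representation $\rho$ with values in $\mathbb Z^D$ such that:*

1. *$\rho$ retains $\mathcal M$ in $\mathcal N^q$;*
2. *for each $(p,B)$-tame class $\mathcal H$ on $\mathbb R^D$, with probability at least $1-\delta$, $\rho$ $(k,\alpha)$-confines $\mathcal H$ to $\mathcal M$.*

*Constructing $\rho$, evaluating it, and producing the retaining network for a given $\theta$ take time polynomial in $q$, $\log B$ and $\log(1/\delta)$.*

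*Proof.* Use (2) with the table lock, so $D=N(2K+1)$. Let $J=\lfloor\sqrt{(1-\epsilon)q/(wK)}\rfloor$. Then

$$(1-\epsilon)q-2\sqrt{wKq}\ \le\ wKJ^2\ \le\ (1-\epsilon)q.\tag{3}$$

**Retention.** For an integer $u$, the expression

$$\chi_i(u)=\mathrm{ReLU}(u-i+1)-2\,\mathrm{ReLU}(u-i)+\mathrm{ReLU}(u-i-1)$$

equals $\mathbf 1[u=i]$. The entry of a table $T$ at position $(u,u')$ is therefore

$$\sum_{i=1}^J\mathrm{ReLU}\Big(\sum_{j=1}^JT[i,j]\,\chi_j(u')+R\chi_i(u)-R\Big).$$

This uses $J^2+O(J)$ parameters, whatever the value of $R$.

To compute $h\in\mathcal M$, look up the $K$ entries for each of its $w$ blocks and subtract them to obtain the block. The top bit of an integer $c<2^\ell$ is $\mathrm{ReLU}(c-2^{\ell-1}+1)-\mathrm{ReLU}(c-2^{\ell-1})$, so all its bits can be extracted with $O(\ell)$ parameters. Finally, apply the circuit from Lemma 5. By (3), the total number of parameters is

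$$wKJ^2+O(wKJ)+\mathrm{poly}\ \le\ (1-\epsilon)q+\mathrm{poly}\cdot\sqrt q\ \le\ q,$$

for a suitable $q_0\le\mathrm{poly}$.

**Confinement.** By the definitions of $r$ and $t$, and by (3),

$$rt\ \ge\ (k+1)(1-\epsilon)^2wKJ^2-Kt\ \ge\ (k+1)(1-3\epsilon)q-\mathrm{poly}\cdot\sqrt q.$$

Since $p\le(k+1)(1-4\epsilon)q$, enlarging $q_0$ gives

$$rt\ge p+Nt+1.\tag{4}$$

By the second tameness condition, Lemma 7 applies to every section of every head. By the first, we may take $\Pi=B(t\Gamma R)^p$. Using (4) and $t\le N$, the failure probability in Lemma 6 is at most

$$B(t\Gamma R)^p\cdot N^t(\Gamma R)^{Nt}\cdot(\Gamma B/R)^{rt}\ \le\ \frac{(N\Gamma B)^{2rt}}{R}.$$

The numerator does not depend on $R$. Take $R=\lceil(N\Gamma B)^{2rt}/\delta\rceil$. Since $rt\le(k+1)q$, all integers in the construction have polynomially many bits, which gives the running times. $\square$

The keys have enough digits that a tame model with $p$ parameters cannot exploit substantially more than $p$ table entries, however it packs them into its weights. The guarantee holds for all heads in $\mathcal H$ simultaneously, including heads chosen with full knowledge of the keys.

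### 5.3 Models Stored in Few Bits

If model size is measured in bits, no assumption on the architecture or running time is needed. The representation also becomes much shorter than the model.

**Theorem 9.** *There is $q_0\le\mathrm{poly}$ such that the following holds for $q\ge q_0$ and $p\le(1-\eta)(k+1)q$. In time polynomial in $q$ one can construct and evaluate a representation $\rho$ of $\mathrm{poly}\cdot\log q$ bits such that:*

1. *a fixed polynomial-time algorithm recovers each $h\in\mathcal M$ from $\rho(x)$, using at most $q$ stored bits that depend on $h$;*
2. *for each class $\mathcal H$ with $|\mathcal H|\le2^p$, with probability at least $1-2^{-\eta q/5}$, $\rho$ $(k,\alpha)$-confines $\mathcal H$ to $\mathcal M$.*

*Proof.* Put $b=\lceil\log_2(2^{\ell+1}q/\gamma^2)\rceil$, $Q=2^b$ and $m=\lfloor(1-\epsilon)q/(wb)\rfloor$. A key is a polynomial $\kappa$ of degree less than $m$ over $\mathbb F_Q$. For uniform $v,a\in\mathbb F_Q$, set

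$$\mathrm{Lock}_\kappa(c)=\big(v,\ a,\ c\oplus[a\kappa(v)]_\ell\big),$$

where $[\cdot]_\ell$ takes the first $\ell$ bits. Then $|\mathcal Z|\le Q^3$. The $w$ keys needed for decoding occupy at most $(1-\epsilon)q$ bits. The circuit and its indices fit in the remaining bits, which proves part 1.

For part 2 we use the leftover hash argument (Impagliazzo, Levin, and Luby 1989). Two distinct keys give the same pad with probability at most $m/Q+2^{-\ell}$ over $(v,a)$. So for $\kappa$ uniform in a set $S$, the collision probability of $\mathrm{Lock}_\kappa(c)$ is at most $Q^{-2}(1/|S|+m/Q+2^{-\ell})$. By Cauchy–Schwarz, its total variation distance from uniform is at most $\frac12\sqrt{2^\ell(1/|S|+m/Q)}$.

Let $S$ be the set of keys that a given test opens using a given pair $(c,c')$. If $S$ is nonempty, averaging over it yields

$$\gamma^2<2^\ell/|S|+2^\ell m/Q\le2^\ell/|S|+\gamma^2/2.$$

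Thus $|S|\le Q$. There are at most $Q^2$ pairs, so $\zeta\le Q^{3-m}$.

Apply Lemma 6 with $\Pi=2^p$. Since $mbt\ge(k+1)(1-2\epsilon)q-bt$, the binary logarithm of the failure probability is at most

$$p+t(\log_2N+3bN+3b-mb)\ \le\ -2\epsilon(k+1)q+\mathrm{poly}\cdot\log q\ \le\ -\epsilon q.$$

Finally, $\epsilon\ge\eta/5$. $\square$

## 6 Fair Representations for All Tasks

### 6.1 One Representation From Unlabeled Data

The curator cannot list the exponentially many fair classifiers in a benchmark. This is unnecessary, because the fairness check can be placed inside the menu's formula.

**Theorem 10** (Universal fair representation). *Let $\mathcal C$ be a menu of size $s$, let $\beta\ge0$, and let $\alpha,\eta,\delta\in(0,\frac12)$. There is $p_0$, polynomial in $s,1/\alpha,1/\eta,\log(1/\delta)$, such that the following holds for all $p\ge p_0$ and every task $P$.*

*Given $O((\mathrm{VC}(\mathcal C)+\log(1/\delta))/\alpha^2)$ unlabeled examples from each of $P_{\mathcal A}$ and $P_{\mathcal B}$, an algorithm running in time polynomial in $p$ outputs a representation $\rho$ of dimension at most $p_0$. With probability at least $1-\delta$:*

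1. *every ReLU network $f$ with at most $p$ parameters has $\mu_P^{\rm DP}(f_\rho)\le\beta+\alpha$;*
2. *every $h\in\mathcal C$ with $\mu_P^{\rm DP}(h)\le\beta$ is computed exactly from $\rho$ by a ReLU network with at most $(\frac12+\eta)p$ parameters.*

*The statement is false with any smaller constant in place of $\frac12$.*

*Proof.* Let $\hat\mu(h)$ be the empirical unfairness. By uniform convergence, with probability at least $1-\delta/2$ we have $|\hat\mu(h)-\mu_P^{\rm DP}(h)|\le\alpha/4$ for all $h\in\mathcal C$. Define a menu $\mathcal M$ by

$$h'_\theta(x)=h_\theta(x)\wedge\mathbf 1\big[\hat\mu(h_\theta)\le\beta+\alpha/4\big].$$

The second factor evaluates the formula for $\mathcal C$ on each example and compares two counts. It thus has a formula of polynomial size in $s$ and the sample size, and $\mathrm{VC}(\mathcal C)\le s$.

Every $h\in\mathcal C$ with unfairness at most $\beta$ belongs to $\mathcal M$. Every member of $\mathcal M$ is either zero or has unfairness at most $\beta+\alpha/2$.

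Let $q=\lfloor(\frac12+\eta)p\rfloor$. For $p\ge2/\eta$ we have $p\le2(1-\eta/2)q$. Apply Theorem 8 with $k=1$ and parameters $\eta/2,\alpha/4,\delta/2$, taking $B$ from Claim 1(a). Retention gives part 2, and Observation 2 gives part 1.

The optimality of $\frac12$ follows from Claim 3 and the parity example on two bits. $\square$

Neither conclusion mentions the labels. So for all tasks with these two group distributions at once, the best network on $\rho$ is at least as accurate as the best $\beta$-fair classifier in $\mathcal C$ on the raw data.

The same proof gives part 1 for any architecture from Claim 1(b), with running time also polynomial in its $\log B$. Using Theorem 9 gives the corresponding result with sizes measured in bits.

### 6.2 The Exact Trade-off

We can now answer the general question. Suppose that some classifiers must remain available to networks with $q$ parameters, while users may deploy networks that are $\nu$ times larger. How fair can the representation be?

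**Theorem 11** (Staircase law). *Let $\mathcal M$ be any finite nonempty set of binary classifiers, $\mathcal P$ any nonempty family of tasks, and $F\in\{\mathrm{DP},\mathrm{EO}\}$. For every non-integer $\nu>1$,*

$$\lim_{q\to\infty}\ \inf_\rho\ \mu_{\mathcal P}^F\big(\mathcal N_\rho^{\lfloor\nu q\rfloor}\big)=\mu_{\mathcal P}^F\big(\mathcal M^{[\lfloor\nu\rfloor]}\big),$$

*where the infimum is over all representations, of any dimension, that retain $\mathcal M$ in $\mathcal N^q$.*

*Proof.* Let $k=\lfloor\nu\rfloor$. Since $\nu>k$, Claim 3 gives the lower bound for all large $q$.

For the upper bound, view $\mathcal M$ as a menu and fix $\alpha\in(0,1)$. Apply Theorem 8 with $\eta=1-\nu/(k+1)$ and $\delta=1/2$. By Observation 2, for all large $q$ some retaining representation has unfairness at most $\mu_P^F(\mathcal M^{[k]})+2\alpha$ on every task $P$ simultaneously. Let $\alpha$ tend to zero. $\square$

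For $1<\nu<2$, the limit is $\mu_{\mathcal P}^F(\mathcal M)$. In this range, the only obstruction to fairness of all heads is that one of the required classifiers is itself unfair on one of the tasks. The parity example shows that the limit can jump from 0 to 1 at any integer $\nu\ge2$.

### 6.3 Deterministic Representations

Randomization can be removed when no individual carries much weight. Let $\Pi$ be the number of labelings that $\mathcal H$ induces on the finite range of $\rho$. In Theorem 8, $\Pi\le B(\Gamma R)^{Np}$, so $\ln\Pi$ is polynomially bounded.

**Claim 12.** *Let $\mathcal X$ be countable, and suppose that $P_G(x)\le2\alpha^2/\ln(4\Pi/\delta)$ for both groups and all $x$. Draw $\rho(x)$ once, independently for each $x$, and fix the outcomes. The resulting deterministic representation retains the same classifiers. With probability at least $1-\delta$, no head in $\mathcal H$ has its DP unfairness increased by more than $2\alpha$.*

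*Proof.* Retention holds for every outcome of the coins. For a fixed head, the acceptance rate in group $G$ is a sum of independent terms with ranges $[0,P_G(x)]$ and total mean $\mathbb E_{P_G}f_\rho$. By Hoeffding's inequality, it deviates by more than $\alpha$ with probability at most

$$2\exp\big(-2\alpha^2/\max_xP_G(x)\big)\le\delta/(2\Pi).$$

Take a union bound over both groups and all $\Pi$ labelings. $\square$

## 7 Discussion

For demographic parity on a fixed population, the original goal of fair representations is attainable against neural networks of bounded size. The curator needs no labels and no knowledge of how users train. A regulator needs to check only a model's size and that its sole input is the representation.

**Relation to the impossibility results** Our theorems do not make a fixed classifier fair under a new population or, for equalized odds, under new labels. The negative results of Lechner and Ben-David (2022) and Lechner, Ben-David, and Urner (2026) on these questions remain in force. Theorem 11 shows that below a size ratio of two, a representation need not add any further unfairness.

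**Testing on a new task** For $k=1$ and $\mathcal N^q\subseteq\mathcal H$, our representation satisfies

$$\mu_P^F(\mathcal M)\le\mu_P^F(\mathcal H_\rho)\le\mu_P^F(\mathcal M)+2\alpha$$

on every task. Its worst-case unfairness can thus be estimated to within $3\alpha$ from $O((\mathrm{VC}(\mathcal M)+\log(1/\delta))/\alpha^2)$ examples per group, or per group and label. The general bound of Lechner, Ben-David, and Urner (2026, Theorem 23) grows with the VC dimension of the heads, whereas this one is independent of $p$.

**Limitations** The construction is polynomial, but its overhead is far too large for practice, and Theorem 8 uses exact arithmetic on long integers. Users can learn by evaluating menu members on the represented data and compiling the one they select. We do not claim that gradient descent would find these networks. The guarantee covers one model of bounded size, so it gives no privacy against larger models or combinations of several.

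The benchmark must also have polynomial-size formulas, a restriction inherited from Theorem 4. It remains open whether one can efficiently retain all fair networks of arbitrary depth, or fair networks whose size on the raw data is a constant fraction of $p$.
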